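\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rhod}{\rho_{\mathrm{d}}}
\newcommand{\mud}{\mu_{\mathrm{d}}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ab}[1]{\langle #1\rangle}

\title{A Short Proof that the GAN Gradient Flow Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Huang and Zhang: the distribution-dependent ordinary differential equation (ODE) behind generative adversarial networks has a solution in a natural regularity class, and the density of every solution in that class converges in $L^1$ to the data distribution. We approximate the associated Fokker-Planck equation by an ODE with a Lipschitz right-hand side, along which an energy is bounded by a multiple of $1/t$. This bound and one quadratic identity give convergence of the approximation and the long-time limit. After an elementary regularity lemma, the same identity gives uniqueness. Nonlinear semigroup theory, sub- and supersolutions, and the dissipation of the Jensen-Shannon divergence are not needed. As in the original proof, paths are supplied by the superposition principle for linear equations. The argument works under a weaker assumption on the data distribution and yields an explicit error bound.
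\end{abstract}

\section{Introduction}\label{sec:intro}

Generative modeling seeks to move an initial density $\rho_0$ on $\R^d$ to an unknown data density $\rhod$. The generative adversarial networks (GANs) of \citet{Goodfellow14} do so by reducing the Jensen-Shannon divergence from $\rhod$. \citet{HZ23} identified the training of GANs with the simulation of the gradient-descent ODE for this divergence,
\begin{equation}\label{ODE}
dY_t=-\frac12\left(\frac{\nabla\rho^{Y_t}(Y_t)}{\rho^{Y_t}(Y_t)}-\frac{\nabla\rhod(Y_t)+\nabla\rho^{Y_t}(Y_t)}{\rhod(Y_t)+\rho^{Y_t}(Y_t)}\right)dt,\qquad \rho^{Y_0}=\rho_0,
\end{equation}
where $\rho^{Y_t}$ is the density of $Y_t$. Their main theorem \citep[Theorem 7]{HZ23} says that \eqref{ODE} has a solution with mild regularity, and that $\rho^{Y_t}\to\rhod$ in $L^1(\R^d)$ for every such solution. It asks for no moments, log-concavity, or spectral gap of $\rhod$.

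The original proof has three substantial parts. The Fokker-Planck equation of \eqref{ODE} is solved by the Crandall-Liggett theorem, whose hypotheses call for an accretivity estimate in $L^1$ and an iteration of sub- and supersolutions. Uniqueness is treated by extending the resolvent method of \citet{BC79} to a Laplacian with a rough drift. Finally, convergence is obtained along a sequence of times by compactness, and extended to all times by a dissipation inequality for the divergence.

In this paper, we replace all three parts by a few computations in a Hilbert space. The outcome is Theorem~\ref{thm:main}, which contains the theorem of Huang and Zhang.

\medskip\noindent
{\bf Our Methodology.} Following \citet{HZ23}, we work with the ratio $v(t)=\rho^{Y_t}/\rhod$, which formally solves
\begin{equation}\label{FP}
\partial_t v=\Delta_{\mud}\phi(v),\qquad\text{where}\quad \phi(r):=\tfrac12\ln(1+r),\quad \Delta_{\mud}f:=\rhod^{-1}\Div(\rhod\nabla f).
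\end{equation}
We regularize only the {\it linear} part of this equation. With $R_\eps:=(I-\eps\Delta_{\mud})^{-1}$, consider
\[
\eps v_\eps'=R_\eps\phi(v_\eps)-\phi(v_\eps),
\]
which Picard's theorem solves. The energy of this equation is nonincreasing and integrable in time, so it is at most $C/t$. Together with a quadratic identity (Lemma~\ref{lem:identity}), this bound shows that $v_\eps(t)$ is Cauchy as $\eps\downarrow0$. The limit satisfies
\begin{equation}\label{key}
\int_{\R^d}|\nabla v(t)|^2\rhod\,dy\le \frac Ct\qquad\text{for {\it every} }t>0.
\end{equation}
The estimate is used at both ends of the time axis. Near $t=0$, it gives the integrability needed to produce paths. As $t\to\infty$, it forces $v(t)$ to become constant, and the constant is $1$ because mass is conserved.

The theorem concerns all solutions with a locally integrable gradient, and these are not known in advance to have finite energy. However, the time integral of $\phi(v)$ solves a {\it linear} elliptic equation with bounded data, so it does have finite energy (Lemma~\ref{lem:regularity}). The quadratic identity then gives uniqueness at once.

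\medskip\noindent
{\bf Relations to the Literature.} The theorem and the reduction to \eqref{FP} are due to \citet{HZ23}, whose proof is the only one we know of. They take from \citet{BR20} the plan of solving the Fokker-Planck equation first and applying a superposition principle afterwards. We keep this plan, but rely on no result of either paper.

The devices we substitute are classical in nonlinear diffusion. Lemma~\ref{lem:identity} is a form of the uniqueness argument of \citet{OKC58}. For nonlocal equations, \citet{dTEJ18} point out that this argument is much simpler than that of \citet{BC79} when solutions have finite energy. Yosida approximation, Cauchy estimates, and smoothing bounds of order $1/t$ come from the Hilbert space theory of monotone operators; see \citet{Brezis71}. Our approximate equation is a weighted version of the viscous diffusion equation of \citet{NP91}. Lemma~\ref{lem:regularity} combines local elliptic regularity with a cutoff estimate, as is customary in uniqueness problems for Dirichlet operators; cf.\ \citet{BKR97}. The last step is a weak Poincar\'e inequality in the spirit of \citet{RW01}. We also mention \citet[Theorem 3.4]{AMS19}, a general well-posedness theorem for finite-energy solutions of equations like \eqref{FP}, which we do not use. Our contribution is to arrange these ideas into a short and complete proof for \eqref{ODE}.

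\medskip\noindent
{\bf Organization of the paper.} Section~\ref{sec:prelim} defines solutions and quotes the superposition principle. Section~\ref{sec:main} states the theorem. Section~\ref{sec:FP} proves that \eqref{FP} has a unique weak solution, which satisfies \eqref{key}. Section~\ref{sec:ODE} transfers this to \eqref{ODE}, and Section~\ref{sec:conv} finishes the proof. The appendix proves Lemma~\ref{lem:regularity}.

\medskip\noindent
{\bf Notation.} We write $\cP(\R^d)$ for the probability densities on $\R^d$ and set $d\mud:=\rhod\,dy$. The symbols $\ab{\cdot,\cdot}$ and $\norm{\cdot}$ always refer to $L^2(\mud)$, for both scalar and vector fields. Spaces written without a measure refer to Lebesgue measure. The weak gradient in the space variable is $\nabla$, and $B_R$ is the ball of radius $R$ about the origin. Let $H$ be the space of weakly differentiable $f$ with $\norm f^2+\norm{\nabla f}^2<\infty$. We use freely the product and chain rules in $W^{1,1}_{\loc}\cap L^\infty_{\loc}$.

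\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}

Let $\rhod\in\cP(\R^d)$ be positive and weakly differentiable. To a flow $\eta=\{\eta(t)\}$ of weakly differentiable densities, we attach the vector field
\[
b^\eta:=-\frac12\left(\frac{\nabla\eta}{\eta}-\frac{\nabla\rhod+\nabla\eta}{\rhod+\eta}\right)\ \ \text{on }\{\eta>0\},\qquad b^\eta:=0\ \ \text{on }\{\eta=0\},
\]
taken in a version that is Borel in $(t,y)$. The following notion of solution is from \citet[Section 5]{HZ23}.

\begin{definition}\label{def:Y}
A solution to \eqref{ODE} is the coordinate process $Y$ on $C([0,\infty);\R^d)$, together with a probability measure $\P$ on that space, such that
\begin{itemize}
\item[(i)] each $Y_t$ has a density $\eta(t)=\rho^{Y_t}$, which equals $\rho_0$ for $t=0$ and is weakly differentiable for every $t>0$;
\item[(ii)] $\P$-a.s., $Y_t=Y_0+\int_0^t b^\eta(s,Y_s)\,ds$ for all $t\ge0$.
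\end{itemize}
\end{definition}

By (i) and Fubini's theorem, neither the version of $b^\eta$ nor its values on $\{\eta=0\}$ affect (ii).

\subsection{The Superposition Principle}

We quote one result beyond textbook analysis. It concerns the linear continuity equation with a given vector field and goes back to \citet{Ambrosio04}. The form below is the zero-diffusion case of \citet[Theorem 2.5]{Trevisan16}, the theorem invoked in the original proof; see also \citet[Theorem 2.1]{ACF15}.

\begin{proposition}[Superposition principle]\label{prop:super}
Let $I\subset\R$ be a compact interval, $\{\nu_t\}_{t\in I}$ a narrowly continuous family of probability measures on $\R^d$, and $b:I\times\R^d\to\R^d$ a Borel map with $\int_I\int|b|\,d\nu_t\,dt<\infty$. Suppose that $\partial_t\nu+\Div(b\nu)=0$ in the sense of distributions. Then some probability measure on $C(I;\R^d)$ has time-$t$ marginal $\nu_t$ for every $t\in I$ and is concentrated on absolutely continuous paths with $\omega'(t)=b(t,\omega(t))$ for a.e.\ $t$.
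\end{proposition}

\begin{remark}\label{rem:glue}
If the hypotheses hold on every $[n,n+1]$, $n=0,1,\dots$, the conclusion holds on $[0,\infty)$, with locally absolutely continuous paths. Indeed, let $\P_n$ be the measure obtained on $[n,n+1]$. Draw a path from $\P_0$, and continue it at each time $n\ge1$ by the conditional law of $\P_n$ given its starting point. Since $\P_{n-1}$ and $\P_n$ share the marginal $\nu_n$, the piece on $[n,n+1]$ has law $\P_n$.
\end{remark}

\section{Main Result and Contributions}\label{sec:main}

The next assumption is in force for the rest of the paper.

\begin{assumption}\label{asm}
The densities $\rhod,\rho_0\in\cP(\R^d)$ satisfy
\begin{itemize}
\item[(a)] $\rhod>0$ and $\ln\rhod\in L^\infty_{\loc}(\R^d)\cap H^1_{\loc}(\R^d)$;
\item[(b)] $\rho_0\le\beta\rhod$ for some constant $\beta$.
\end{itemize}
\end{assumption}

By (a), both $\rhod$ and $1/\rhod$ belong to $L^\infty_{\loc}\cap H^1_{\loc}$. In particular, $\mud$ is comparable to Lebesgue measure on every ball, and $H$ is a separable Hilbert space. It contains the constants.

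\begin{theorem}\label{thm:main}
ODE \eqref{ODE} has a solution whose density flow $\eta(t)=\rho^{Y_t}$ satisfies
\begin{equation}\label{class}
\eta\in C([0,\infty);L^1(\R^d)),\qquad \eta/\rhod\in L^\infty([0,\infty)\times\R^d),\qquad \nabla\eta\in L^1_{\loc}([0,\infty)\times\R^d).
\end{equation}
All solutions satisfying \eqref{class} have the same density flow, and $\rho^{Y_t}\to\rhod$ in $L^1(\R^d)$ as $t\to\infty$. More precisely, for all $t,R>0$,
\begin{equation}\label{rate}
\norm{\rho^{Y_t}-\rhod}_{L^1(\R^d)}\le 2K_R(1+\beta)\sqrt{\beta/t}+2\beta\,\mud(\R^d\setminus B_R),
\end{equation}
where $K_R:=c_dR\,(\operatorname{ess\,sup}_{B_R}\rhod/\operatorname{ess\,inf}_{B_R}\rhod)^{1/2}$ and $c_d$ depends only on $d$.
\end{theorem}

The proof is completed in Section~\ref{sec:conv}.

\begin{remark}\label{rem:strength}
Theorem~\ref{thm:main} has the full strength of \citet[Theorem 7]{HZ23}. Their standing assumption is $\rhod>0$ and $\ln\rhod\in L^\infty_{\loc}\cap H$. This implies (a), whereas (a) allows infinite Fisher information. Condition (b) is imposed in their Section 4, and it is necessary, as the first two properties in \eqref{class} imply it. Lastly, their definition of a solution also asks for weak differentiability at $t=0$. This is a condition on $\rho_0$ alone, and whenever it holds the two definitions agree.
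\end{remark}

\section{The Nonlinear Fokker-Planck Equation}\label{sec:FP}

Set $v_0:=\rho_0/\rhod$, so that $0\le v_0\le\beta$ and $\int v_0\,d\mud=1$. We interpret \eqref{FP} in time-integrated form.

\begin{definition}\label{def:v}
A function $v\in C([0,\infty);L^2(\mud))$ is {\it admissible} if it is nonnegative and bounded on $[0,\infty)\times\R^d$, and $\nabla v\in L^1_{\loc}([0,\infty)\times\R^d)$. An admissible $v$ is a {\it weak solution} to \eqref{FP} if
\begin{equation}\label{weak}
\ab{v(t)-v_0,\psi}+\int_0^t\!\int_{\R^d}\nabla\phi(v(s))\cdot\nabla\psi\,d\mud\,ds=0,\qquad\forall t\ge0,\ \psi\in C_c^\infty(\R^d).
\end{equation}
\end{definition}

\subsection{Preparations}

We need two facts about the linear equation $\Delta_{\mud}q=z$, whose weak form is
\begin{equation}\label{elliptic}
\int_{\R^d}\big(z\psi+\nabla q\cdot\nabla\psi\big)\,d\mud=0.
\end{equation}
The first, proved in Appendix~\ref{app}, is that bounded solutions have finite energy.

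\begin{lemma}\label{lem:regularity}
Let $z\in L^\infty(\R^d)$ and $q\in L^\infty(\R^d)\cap W^{1,1}_{\loc}(\R^d)$ satisfy \eqref{elliptic} for all $\psi\in C_c^\infty(\R^d)$. Then $q\in H$, and \eqref{elliptic} holds for all $\psi\in H$.
\end{lemma}

The second will serve for both uniqueness and existence.

\begin{lemma}\label{lem:identity}
Let $z,h\in C([0,\infty);L^2(\mud))$ and $q(t):=\int_0^th(s)\,ds$. Suppose that, for every $t\ge0$, $q(t)\in H$ and the pair $(z(t),q(t))$ satisfies \eqref{elliptic} for all $\psi\in H$. Then
\[
\norm{\nabla q(t)}^2=-2\int_0^t\ab{z(s),h(s)}\,ds,\qquad\forall t\ge0.
\]
\end{lemma}

\begin{proof}
Add the equations at times $s$ and $t$, with $\psi=q(t)-q(s)$, to get
\[
\norm{\nabla q(t)}^2-\norm{\nabla q(s)}^2=-\ab{z(t)+z(s),\,q(t)-q(s)}.
\]
Dividing by $t-s$ and letting $s\to t$, we see that $\norm{\nabla q}^2$ has the continuous derivative $-2\ab{z,h}$. It vanishes at $t=0$.
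\end{proof}

\subsection{Existence and Uniqueness}

Let $\Phi(r):=\int_0^r\phi$ and $\kappa:=\frac1{2(1+\beta)}$. On $[0,\beta]$, we have
\begin{equation}\label{phi}
\kappa\le\phi'\le\tfrac12\qquad\text{and}\qquad 0\le\Phi(r)\le r^2/4.
\end{equation}

\begin{proposition}\label{prop:exist}
Equation \eqref{FP} has a weak solution $v$ such that, for every $t>0$,
\begin{equation}\label{bounds}
0\le v(t)\le\beta,\qquad\int v(t)\,d\mud=1,\qquad v(t)\in H,\qquad\norm{\nabla v(t)}\le(1+\beta)\sqrt{\beta/t}.
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1:} We solve the approximate equation. Fix $\eps>0$. The Riesz representation theorem gives a bounded linear map $R_\eps:L^2(\mud)\to H$ with
\begin{equation}\label{resolvent}
\ab{R_\eps f,\psi}+\eps\ab{\nabla R_\eps f,\nabla\psi}=\ab{f,\psi},\qquad\forall\psi\in H.
\end{equation}
The choice $\psi=R_\eps g$ shows that $R_\eps$ is symmetric on $L^2(\mud)$. If $f\le a$ for a constant $a$, the choice $\psi=(R_\eps f-a)^+$ gives $\norm\psi^2+\eps\norm{\nabla\psi}^2=\ab{f-a,\psi}\le0$, whence $R_\eps f\le a$. Lower bounds are preserved likewise. In particular, $R_\eps$ is a contraction on $L^\infty(\R^d)$.

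Let $\bar\phi(r):=\phi(\min\{r^+,\beta\})$. The map $f\mapsto(R_\eps-I)\bar\phi(f)$ is globally Lipschitz on $L^\infty(\R^d)$. By Picard's theorem, there is $v_\eps\in C^1([0,\infty);L^\infty(\R^d))$ with
\[
\eps v_\eps'=R_\eps\bar\phi(v_\eps)-\bar\phi(v_\eps),\qquad v_\eps(0)=v_0.
\]
Since $0\le R_\eps\bar\phi(v_\eps)\le\phi(\beta)$, we have $v_\eps'\le0$ on $\{v_\eps>\beta\}$ and $v_\eps'\ge0$ on $\{v_\eps<0\}$. Thus $\norm{(v_\eps-\beta)^+}^2$ and $\norm{v_\eps^-}^2$ have nonpositive derivatives and start from zero. It follows that $0\le v_\eps\le\beta$ and $\bar\phi(v_\eps)=\phi(v_\eps)$. With $w_\eps:=R_\eps\phi(v_\eps)\in C([0,\infty);H)$, the equation and \eqref{resolvent} give
\begin{equation}\label{approx}
w_\eps=\phi(v_\eps)+\eps v_\eps'\qquad\text{and}\qquad\ab{v_\eps',\psi}+\ab{\nabla w_\eps,\nabla\psi}=0,\quad\forall\psi\in H.
\end{equation}
Taking $\psi=1$ shows that $\int v_\eps(t)\,d\mud=1$.

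\smallskip
{\bf Step 2:} We bound the energy
\[
e:=\eps^{-1}\ab{(I-R_\eps)\phi(v_\eps),\phi(v_\eps)}=-\ab{v_\eps',\phi(v_\eps)}=-\frac d{dt}\int\Phi(v_\eps)\,d\mud.
\]
By \eqref{approx} with $\psi=w_\eps$, we also have $e=\norm{\nabla w_\eps}^2+\eps\norm{v_\eps'}^2\ge0$. By the symmetry of $R_\eps$,
\[
e'=2\eps^{-1}\ab{(I-R_\eps)\phi(v_\eps),\phi'(v_\eps)v_\eps'}=-2\int\phi'(v_\eps)|v_\eps'|^2\,d\mud\le0.
\]
Consequently, using \eqref{phi} and $\norm{v_0}^2\le\beta$,
\begin{equation}\label{Phi}
0\le t\,e(t)\le\int_0^te(s)\,ds=\int\Phi(v_0)\,d\mud-\int\Phi(v_\eps(t))\,d\mud\le\frac\beta4.
\end{equation}
In other words,
\begin{equation}\label{energy}
\norm{\nabla w_\eps(t)}^2+\eps^{-1}\norm{w_\eps(t)-\phi(v_\eps(t))}^2\le\frac\beta{4t},\qquad\forall t>0.
\end{equation}

\smallskip
{\bf Step 3:} We show that $v_\eps$ is Cauchy. Here $C$ denotes constants depending only on $\beta$. For $0<\delta\le\eps$, put $z:=v_\eps-v_\delta$, $h:=w_\eps-w_\delta$, and $q(t):=\int_0^th(s)\,ds$. Integrating \eqref{approx} in time shows that these satisfy the hypotheses of Lemma~\ref{lem:identity}. By \eqref{phi}, \eqref{energy}, and $\norm z\le\beta$, at each time $t>0$ we have
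\begin{equation}\label{cauchy}
\kappa\norm z^2\le\ab{z,\phi(v_\eps)-\phi(v_\delta)}\le\ab{z,h}+C(\eps/t)^{1/2}.
\end{equation}
In particular $-\ab{z,h}\le C(\eps/t)^{1/2}$, so Lemma~\ref{lem:identity} gives $\norm{\nabla q(t)}^2\le C(\eps t)^{1/2}$. Now take $\psi=h(t)$ in \eqref{elliptic} and use \eqref{energy} again:
\[
\ab{z(t),h(t)}=-\ab{\nabla q(t),\nabla h(t)}\le C(\eps t)^{1/4}\,t^{-1/2}=C(\eps/t)^{1/4}.
\]
Returning to \eqref{cauchy}, we obtain
\[
\norm{v_\eps(t)-v_\delta(t)}^2\le C(\eps/t)^{1/4}+C(\eps/t)^{1/2}.
\]
Hence $v_\eps(t)$ converges in $L^2(\mud)$ as $\eps\downarrow0$, uniformly on $[\tau,\infty)$ for each $\tau>0$. The limit $v$ is continuous on $(0,\infty)$, equals $v_0$ at $t=0$, and has the first two properties in \eqref{bounds}.

\smallskip
{\bf Step 4:} We check that $v$ is a weak solution. Fix $t>0$. By \eqref{energy}, $w_\eps(t)$ is bounded in $H$ and tends to $\phi(v(t))$ in $L^2(\mud)$. It therefore converges weakly in $H$, and $\norm{\nabla\phi(v(t))}^2\le\beta/(4t)$. The chain rule for $v=\exp(2\phi(v))-1$ gives $\nabla v=2(1+v)\nabla\phi(v)$, which completes \eqref{bounds}.

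As a pointwise weak limit of continuous maps, $t\mapsto\phi(v(t))\in H$ is measurable. Since $t^{-1/2}$ is integrable at zero, we get $\nabla v\in L^1_{\loc}([0,\infty)\times\R^d)$. For the same reason, dominated convergence applies to the time integral of the second equation in \eqref{approx}, and yields \eqref{weak}.

Only continuity at $t=0$ remains. By \eqref{weak} and the boundedness of $v$, we have $v(t)\to v_0$ weakly in $L^2(\mud)$ as $t\downarrow0$. By \eqref{Phi}, $\int\Phi(v(t))\,d\mud\le\int\Phi(v_0)\,d\mud$. Since $\Phi''\ge\kappa$ on $[0,\beta]$,
\[
\frac\kappa2\norm{v(t)-v_0}^2\le\int\big[\Phi(v(t))-\Phi(v_0)-\phi(v_0)(v(t)-v_0)\big]\,d\mud\le\ab{\phi(v_0),v_0-v(t)}\to0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:unique}
Equation \eqref{FP} has only one weak solution.
\end{proposition}

\begin{proof}
Given weak solutions $v_1$ and $v_2$, put $z:=v_1-v_2$, $h:=\phi(v_1)-\phi(v_2)$, and $q(t):=\int_0^th(s)\,ds$. For each $t$, the functions $z(t)$ and $q(t)$ are bounded. By Fubini's theorem and \eqref{weak}, $q(t)\in W^{1,1}_{\loc}$ and $(z(t),q(t))$ satisfies \eqref{elliptic} for all $\psi\in C_c^\infty(\R^d)$. Lemma~\ref{lem:regularity} now allows us to apply Lemma~\ref{lem:identity}. As $\phi$ is increasing, $zh\ge0$, and so $\nabla q(t)=0$. Then \eqref{elliptic} gives $z(t)=0$.
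\end{proof}

\section{Solutions to Density-Dependent ODE \eqref{ODE}}\label{sec:ODE}

Let $\eta=\rhod v\ge0$. Then $\eta$ satisfies \eqref{class} if and only if $v$ is admissible. This is because $\nabla\eta=\rhod\nabla v+v\nabla\rhod$, and because convergence in $L^1(\mud)$ and in $L^2(\mud)$ are equivalent for uniformly bounded functions. For such $\eta$,
\begin{equation}\label{flux}
b^\eta\eta=-\frac12\,\frac{\rhod\nabla\eta-\eta\nabla\rhod}{\rhod+\eta}=-\frac{\rhod\nabla v}{2(1+v)}=-\rhod\nabla\phi(v)\qquad\text{a.e.}
\end{equation}
The identity is valid on $\{\eta=0\}$ too, since $\nabla v=0$ a.e.\ on $\{v=0\}$.

\begin{proposition}\label{prop:ODE}
Let $v$ be as in Proposition~\ref{prop:exist}. Then \eqref{ODE} has a solution satisfying \eqref{class}, and every such solution has $\rho^{Y_t}=\rhod v(t)$ for all $t\ge0$.
\end{proposition}

\begin{proof}
The flow $\eta:=\rhod v$ satisfies \eqref{class} and starts from $\rho_0$. By \eqref{bounds}, $\eta(t)$ is a weakly differentiable probability density for every $t>0$. In view of \eqref{flux}, equation \eqref{weak} gives $\partial_t\eta+\Div(b^\eta\eta)=0$ in the sense of distributions, and
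\[
\int_0^T\!\!\int_{\R^d}|b^\eta|\,\eta\,dy\,dt\le\int_0^T\norm{\nabla\phi(v(t))}\,dt\le\sqrt{\beta T},\qquad\forall T>0.
\]
Proposition~\ref{prop:super} and Remark~\ref{rem:glue} provide the measure $\P$ required by Definition~\ref{def:Y}.

Conversely, let $Y$ be any solution whose density flow $\tilde\eta=\rhod\tilde v$ satisfies \eqref{class}. For $\psi\in C_c^\infty(\R^d)$ and $t\ge0$, the chain rule along paths gives
\[
\psi(Y_t)-\psi(Y_0)=\int_0^t\nabla\psi(Y_s)\cdot b^{\tilde\eta}(s,Y_s)\,ds\qquad\P\text{-a.s.}
\]
By \eqref{flux}, $b^{\tilde\eta}\tilde\eta=-\rhod\nabla\phi(\tilde v)$ lies in $L^1_{\loc}([0,\infty)\times\R^d)$. We may thus take expectations and use Fubini's theorem, which gives \eqref{weak} for $\tilde v$. By Proposition~\ref{prop:unique}, $\tilde v=v$.
\end{proof}

\section{Convergence to Data Distribution $\rhod$}\label{sec:conv}

Because \eqref{bounds} holds at every positive time, we can estimate the distance to $\rhod$ directly.

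\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:ODE}, it remains to prove \eqref{rate} and the convergence, with $\rho^{Y_t}=\rhod v(t)$. Fix $t,R>0$, and let $m\in[0,\beta]$ be the Lebesgue average of $v(t)$ over $B_R$. The Poincar\'e inequality on a ball reads $\norm{v(t)-m}_{L^2(B_R)}\le c_dR\norm{\nabla v(t)}_{L^2(B_R)}$. Comparing $\mud$ with Lebesgue measure on $B_R$, and using $|v(t)-m|\le\beta$ outside $B_R$, we get
\[
\int|v(t)-m|\,d\mud\le K_R\norm{\nabla v(t)}+\beta\,\mud(\R^d\setminus B_R).
\]
Since $\int v(t)\,d\mud=1$, the left-hand side is at least $|1-m|$. Therefore
\[
\norm{\rho^{Y_t}-\rhod}_{L^1(\R^d)}=\int|v(t)-1|\,d\mud\le2\int|v(t)-m|\,d\mud,
\]
and \eqref{rate} follows from \eqref{bounds}. Letting first $t\to\infty$ and then $R\to\infty$ proves the convergence.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:regularity}}\label{app}

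{\bf Step 1:} We show that $q\in H^1_{\loc}$. The function $U:=\rhod q$ is locally bounded, and $\nabla U=\rhod\nabla q+q\nabla\rhod$. Thus \eqref{elliptic} becomes an equation for the ordinary Laplacian,
\[
\Delta U=\rhod z+\Div(q\nabla\rhod),
\]
in the sense of distributions. For $\chi\in C_c^\infty(\R^d)$, it follows that $\Delta(\chi U)=f+\Div g$, where
\[
f:=\chi\rhod z-q\nabla\rhod\cdot\nabla\chi-U\Delta\chi,\qquad g:=\chi q\nabla\rhod+2U\nabla\chi.
\]
By Assumption~\ref{asm}(a) and the boundedness of $q$ and $z$, all of $\chi U$, $f$, and $g$ lie in $L^2(\R^d)$. Taking Fourier transforms gives $|\xi|\,|\widehat{\chi U}(\xi)|\le|\hat f(\xi)|+|\hat g(\xi)|$ for $|\xi|\ge1$. Hence $\chi U\in H^1(\R^d)$ by Plancherel's theorem. As $\chi$ is arbitrary, $\nabla q=(\nabla U-q\nabla\rhod)/\rhod\in L^2_{\loc}$.

\smallskip\noindent
{\bf Step 2:} We show that $q\in H$. By Step 1 and mollification, \eqref{elliptic} holds for every compactly supported $\psi\in H^1(\R^d)$. Let $\chi_R(y):=\min\{1,(2-|y|/R)^+\}$, so that $|\nabla\chi_R|\le1/R$. The choice $\psi=\chi_R^2q$ gives
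\[
\norm{\chi_R\nabla q}^2=-\ab{z,\chi_R^2q}-2\ab{\chi_R\nabla q,q\nabla\chi_R}\le\norm z\norm q+\frac12\norm{\chi_R\nabla q}^2+\frac2{R^2}\norm q^2.
\]
Absorbing the middle term and letting $R\to\infty$, we find $\norm{\nabla q}^2\le2\norm z\norm q<\infty$. Finally, given $\psi\in H$, apply \eqref{elliptic} to $\chi_R\psi$, which tends to $\psi$ in $H$ as $R\to\infty$. \qed

\end{document}
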